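# WHEN CONTEXT IS ENOUGH: A HALF-DIMENSION THRESHOLD FOR POTENTIAL-BASED ATTENTION

Claude

*Autonomous unpublished manuscript*

## Abstract

The gradient of one convex potential cannot reproduce a typical attention head. A known repair adds up to $d-1$ nonlinear outputs fitted to the head's values. We instead let the potential read a *context*: $m$ continuous features that are frozen during differentiation and do not depend on the values. In dimension $d\ge3$, the answer changes at $m=d/2$. If $2m>d$, one explicit cosine series makes every Lipschitz map on a ball, and hence every head, exactly the sum of a linear term and the gradient of a convex potential. If $2m<d$, every bound on the affine branch and on the output conditioning leaves a positive worst-case uniform error. This floor holds for all convex potentials and all continuous contexts, even those tuned to the keys. The case $2m=d$ remains open. We also show how the dimension depends on smoothness. Twice differentiable potentials need exactly $d-1$ coordinates. Potentials with uniformly $\alpha$-Hölder gradients need $\alpha d/(1+\alpha)$, up to one. Without convexity, $C^1$ potentials need just one fixed scalar, even for arbitrary continuous targets.

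## 1 Introduction

Energy-based attention derives its update from a scalar function (Hoover et al., 2023; Santos et al., 2025). A practical question is how much must be added to such a function before it can replace an ordinary head.

Anonymous (2027) answers this for additions on the output side. For generic keys, that paper shows that an affine map and a preconditioned convex gradient leave an error that no increase in capacity removes. Exact recovery needs $\min\{q,d-1\}$ free output directions, where $q$ is the rank of the part of the values that is not affine in the keys. A generic head with many keys therefore needs $d-1$ free outputs, and the potential is responsible for only one direction.

We study additions on the input side. The potential becomes $\phi(s,h)$. It is differentiated in the state $s$ and then evaluated at a context $h=g(s)\in\mathbb R^m$. This is a conditional energy with a stop-gradient on its second argument. The context may depend on the keys but not on the values, so the potential has to hold the nonlinear content of the head.

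With $m=d$ the problem is trivial: take $g(s)=s$ and $\phi(s,h)=s\cdot a(h)$ for a target $a$. With $m<d$, a continuous context cannot identify the state. One potential must then reproduce the target along a whole level set of $g$. For twice differentiable potentials this forces $m\ge d-1$, the same count as for output corrections.

Our main result is that convex potentials behave differently. More than $d/2$ coordinates suffice for every head at once, with a bound on the affine branch that is independent of the number of keys. Fewer than $d/2$ do not suffice under any such bound, even approximately. The lower bound is independent of the capacity of both the potential and the context. It concerns uniform error, the worst case over key banks, and output matrices of bounded condition number.

The threshold comes from comparing length with volume. A semiconvex potential can absorb the circulation of every target along a level set if crossing that set in steps of size $\delta$ takes more than $\delta^{-2}$ steps. A set of dimension $d-m$ that is this long in every direction occupies about $\delta^{-2(d-m)}$ cells. Only $\delta^{-d}$ cells are available. We construct level sets that nearly exhaust this volume, and we show that no context can do substantially better.

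## 2 Related Work

The closest work is Anonymous (2027), whose mean coordinates and affine convexification we adopt. Potentials that are convex in only some inputs appear in Amos et al. (2017). Chaudhari et al. (2024) approximate targets that are already gradients. Abdelgalil & Georgiou (2026) obtain more general maps by composing transport maps, whereas we use one gradient evaluation.

The combination of a fixed rough inner function and a target-dependent outer function follows Kolmogorov (1957). Vitushkin (1954) showed that smoothness obstructs such representations. For one smooth field whose curl has constant rank, Darboux's theorem gives a local representation with at most $\lfloor d/2\rfloor$ smooth context coordinates. Those coordinates depend on the field. Ours are shared by all fields on the whole ball.

Whitney (1935) discovered that gradients are flexible on fractal sets. Smirnov (1993) related approximation by gradients on a compact set to the absence of solenoids, and Aliaga et al. (2022) characterize the compact spaces with enough locally flat functions. Our qualitative $C^1$ statement belongs to this circle of ideas. Alberti (1991) and Balogh (2003) study the size of a single set on which a gradient is prescribed. Our problem requires a continuous family of such sets that fills the domain.

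The upper bounds use a chain description of snowflake metrics (Tyson & Wu, 2005) and a telescoping argument in the manner of Young (1936). The lower bounds use a coarse waist inequality (Gromov, 2003; Karasev, 2013), which we prove in the form needed. Related dimension counts occur in Carnot groups (Gromov, 1996) and for Hölder maps under Pfaffian constraints (Schikorra, 2026). To our knowledge, the optimal-rate context of Lemma 4 and the thresholds below are new.

## 3 Theory

### 3.1 Attention in mean coordinates

Fix $d\ge3$ and a closed ball $\mathcal D\subset(0,1)^d$. A *key bank* consists of keys $K\in\mathbb R^{n\times d}$ whose convex hull contains $\mathcal D$ in its interior, and a bias $\eta\in\mathbb R^n$. Put
$$p(\theta)=\operatorname{softmax}(K\theta+\eta),\qquad s=K^\top p(\theta).$$
The map $\theta\mapsto s$ is an analytic diffeomorphism onto the interior of the hull. The weights are therefore a function $\widetilde p(s)$, and values $V\in\mathbb R^{n\times d}$ define the head
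$$a_V(s)=V^\top\widetilde p(s).$$
Following Anonymous (2027), keys are *generic* if any $d+1$ of them are affinely independent and the $(d+1)$-element subsets have distinct sums. Generic keys are dense.

Write $\|a\|_{\rm Lip}=\max\{\|a\|_\infty,\operatorname{Lip}(a)\}$. A field on $\mathcal D$ is *normalized* if this norm is at most one.

### 3.2 Readouts with a context

A *context* is a continuous map $g:\mathcal D\to\mathbb R^m$. A readout is
$$\widehat a(s)=Ls+b+T\,\nabla_s\phi(s,h)\big|_{h=g(s)},\tag{1}$$
where $\phi$ and $\nabla_s\phi$ are continuous on $\mathbb R^d\times\mathbb R^m$. We fix $\chi\ge1$ and require $\|T\|=1$ and $\operatorname{cond}(T)\le\chi$. Each head may have its own $L,b,T,\phi$. All our constructions use $T=I$.

An output correction $Uz(s)$ is the special case $\phi(s,h)=\phi_0(s)+s^\top T^{-1}Uh$, with the value-dependent context $g=z$.

We consider two classes, each with a budget $\Lambda$.

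- **Convex class.** Every $\phi(\cdot,h)$ is convex, and $\|L\|\le\Lambda$. The curvature of $\phi$ is unrestricted.
- **$\alpha$-Hölder class**, for $0<\alpha\le1$. Every $\nabla_s\phi(\cdot,h)$ is $\alpha$-Hölder with constant at most $\Lambda$. The matrix $L$ is unrestricted.

For the convex class, define
$$\mathcal E_m(\Lambda)=\sup_{(K,\eta)}\ \inf_g\ \sup_V\ \inf_{L,b,T,\phi}\ \|\widehat a-a_V\|_\infty.\tag{2}$$
The suprema run over generic key banks and normalized heads. Define $\mathcal E_m^\alpha(\Lambda)$ in the same way for the Hölder class. The order of operations lets the context depend on the keys. Constants below may depend on $d,m,\chi,\mathcal D$ and the stated exponents, but never on the key bank.

The uniform norm is essential. A scalar context can label finitely many disjoint small cubes that cover most of $\mathcal D$. A potential linear in $s$ can then store one output per cube, which makes the mean squared error arbitrarily small.

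### 3.3 Minimum context dimension

Number the coordinates $0,\dots,d-1$ and write $[n]=n\bmod d$. For a sufficiently large constant $\nu$, our context is
$$g_i(s)=\sum_{k=0}^\infty10^{-k}\cos\!\big(\nu^{km+i}\,s_{[km+i]}\big),\qquad i=0,\dots,m-1.\tag{3}$$
As the frequency increases, the terms cycle through both the input coordinates and the context coordinates. The series is independent of keys and values.

**Theorem 1.**

1. *If $d/2<m\le d$, there are $\nu$ and $\Lambda_0$ such that every normalized field $a$ on $\mathcal D$ satisfies*
$$a(s)=-\Lambda_0s+\nabla_s\phi(s,h)\big|_{h=g(s)}$$
*with the context (3). Here $\phi(\cdot,h)$ is convex and has a $2\Lambda_0$-Lipschitz gradient for every $h$. Hence $\mathcal E_m(\Lambda)=\mathcal E_m^1(\Lambda)=0$ whenever $2m>d$ and $\Lambda\ge\Lambda_0$.*
2. *If $2m<d$, then $\mathcal E_m(\Lambda)>0$ and $\mathcal E_m^1(\Lambda)>0$ for every $\Lambda$.*

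For odd $d$, the minimum dimension is thus exactly $(d+1)/2$. For even $d$, it is $d/2$ or $d/2+1$.

The threshold persists when there is no affine branch and no budget. Consider values $K+\gamma V$ with $a_V$ normalized, so that the head is $s+\gamma a_V(s)$. If $2m>d$ and $0<\gamma\le1/\Lambda_0$, part 1 writes this head as a pure convex gradient with context. If $2m<d$, then for every $\gamma>0$ the worst-case error of convex readouts with $L=0$ is at least $\gamma\,\mathcal E_m(1/\gamma)>0$. To see this, subtract $s$ from the readout and divide by $\gamma$.

The construction rests on a cancellation. Along a level set of (3), each oscillation of one cosine must be offset by a much longer movement at a lower frequency. Repeating this at all scales makes every path in the level set long (Appendix A). We can then round each coordinate by a function that is almost constant along the level set. Integrating the target through successive roundings gives the potential (Appendix B).

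For the lower bound, we embed a $(d-1)$-torus in $\mathcal D$ and choose targets that restrict to its angular forms. Their potentials yield a degree-one map of the torus that contracts small pieces of every level set. A waist inequality limits this contraction (Appendices C and D).

### 3.4 Effect of the affine budget

Below the threshold, the error tends to zero as the affine branch grows, but slowly.

**Theorem 2.** *Let $m\ge1$, $2m<d-1$ and $\tau>0$. There are $c,C_\tau>0$ such that, for all $\Lambda\ge1$,*
$$c\,\Lambda^{-m/(d-1-2m)}\ \le\ \mathcal E_m(\Lambda)\ \le\ C_\tau\,\Lambda^{-m/(d-2m)+\tau}.\tag{4}$$

For a scalar context in dimension $d\ge4$, accuracy $\varepsilon$ therefore needs a budget between order $\varepsilon^{-(d-3)}$ and $\varepsilon^{-(d-2)-o(1)}$. Above the threshold, the budget does not depend on $\varepsilon$.

### 3.5 Effect of regularity

**Theorem 3.**

1. *Let $0<\alpha<1$. If $\alpha d/(1+\alpha)<m\le d$, then for suitable $\nu$ the context (3) represents every normalized field exactly in the $\alpha$-Hölder class, with one finite budget and $L=0$. If $m<\alpha(d-1)/(1+\alpha)$, then $\mathcal E_m^\alpha(\Lambda)>0$ for every $\Lambda$.*
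2. *For $m=1$ and suitable $\nu$, every continuous $a:\mathcal D\to\mathbb R^d$ equals $\nabla_s\phi(s,h)|_{h=g(s)}$ for the context (3) and some $\phi$ with $\phi$ and $\nabla_s\phi$ continuous.*
3. *A linear context of dimension $d-1$ represents every head exactly with a smooth potential. There is a generic key bank for which no context of dimension $m\le d-2$ represents all heads exactly with $\phi(\cdot,h)\in C^2$, even with unrestricted $L$.*

**Table 1.** Dimension of a value-independent context for exact representation of all normalized heads. The two middle rows require one budget for all key banks. The lower bound in the last row is from Anonymous (2027).

| Potential as a function of $s$ | Necessary | Sufficient |
|---|---|---|
| $C^2$ | $d-1$ | $d-1$ |
| Convex, or with Lipschitz gradient | $\lceil d/2\rceil$ | $\lfloor d/2\rfloor+1$ |
| With $\alpha$-Hölder gradient, $\alpha<1$ | $\lceil\frac{\alpha(d-1)}{1+\alpha}\rceil$ | $\lfloor\frac{\alpha d}{1+\alpha}\rfloor+1$ |
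| $C^1$ | $1$ | $1$ |

In each row the two entries differ by at most one.

### 3.6 Implications for readout design

Exact representation uses an infinite series, but accurate representation does not. If $2m>d$, truncating (3) after $O(\log(1/\varepsilon))$ terms gives uniform error $\varepsilon$. The potential can then be taken smooth and convex, with the same budget and curvature bound for every $\varepsilon$ (Appendix B). Thus the $C^2$ obstruction at $d-1$ disappears under approximation, while the obstruction at $d/2$ remains.

These are representation results. They do not bound the size of a network that implements the potential. Convexity holds for each frozen context, so it does not provide a Lyapunov function when the context is updated.

## 4 Conclusion

A convex potential and a fixed linear term can reproduce any normalized attention head once the potential reads more than $d/2$ fixed features. With fewer than $d/2$ value-independent features and a bounded budget, no capacity in the potential or the features removes the worst-case uniform error. Two questions remain open here. One is the gap of one coordinate in Table 1, including the case $2m=d$. The other is the minimum dimension when a rough context may be tuned to a single value bank.

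## References

M. Abdelgalil and T. T. Georgiou. A Ballantine-type factorization of diffeomorphisms. arXiv:2609.06180, 2026.

G. Alberti. A Lusin type theorem for gradients. *J. Funct. Anal.* 100, 1991.

R. J. Aliaga, C. Gartland, C. Petitjean, and A. Procházka. Purely 1-unrectifiable metric spaces and locally flat Lipschitz functions. *Trans. AMS* 375, 2022.

B. Amos, L. Xu, and J. Z. Kolter. Input convex neural networks. *ICML*, 2017.

Anonymous. When more capacity is not enough: rethinking potential-based attention. Submitted to *ICLR*, 2027.

P. Assouad. Plongements lipschitziens dans $\mathbb R^n$. *Bull. Soc. Math. France* 111, 1983.

Z. M. Balogh. Size of characteristic sets and functions with prescribed gradient. *J. Reine Angew. Math.* 564, 2003.

S. Chaudhari, S. Pranav, and J. M. F. Moura. Gradient networks. arXiv:2404.07361, 2024.

P. Erdős and L. Lovász. Problems and results on 3-chromatic hypergraphs and some related questions. In *Infinite and Finite Sets*, 1975.

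M. Gromov. Carnot–Carathéodory spaces seen from within. In *Sub-Riemannian Geometry*, 1996.

M. Gromov. Isoperimetry of waists and concentration of maps. *GAFA* 13, 2003.

B. Hoover et al. Energy transformer. *NeurIPS*, 2023.

W. Hurewicz and H. Wallman. *Dimension Theory*. Princeton, 1941.

R. Karasev. An analogue of Gromov's waist theorem for coloring the cube. *Discrete Comput. Geom.* 49, 2013.

A. N. Kolmogorov. On the representation of continuous functions of many variables by superposition of continuous functions of one variable and addition. *Dokl. Akad. Nauk SSSR* 114, 1957.

S. Santos, V. Niculae, D. McNamee, and A. F. T. Martins. Hopfield-Fenchel-Young networks. *JMLR* 26, 2025.

A. Schikorra. Hölder maps under Pfaffian constraints. arXiv:2607.03667, 2026.

S. K. Smirnov. Decomposition of solenoidal vector charges into elementary solenoids, and the structure of normal one-dimensional flows. *Algebra i Analiz* 5, 1993.

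E. M. Stein. *Singular Integrals and Differentiability Properties of Functions*. Princeton, 1970.

J. T. Tyson and J.-M. Wu. Characterizations of snowflake metric spaces. *Ann. Acad. Sci. Fenn. Math.* 30, 2005.

A. G. Vitushkin. On Hilbert's thirteenth problem. *Dokl. Akad. Nauk SSSR* 95, 1954.

H. Whitney. Analytic extensions of differentiable functions defined in closed sets. *Trans. AMS* 36, 1934.

H. Whitney. A function not constant on a connected set of critical points. *Duke Math. J.* 1, 1935.

L. C. Young. An inequality of the Hölder type, connected with Stieltjes integration. *Acta Math.* 67, 1936.

## A Chains in the level sets of the context

Let $1\le m\le d$, and let $p>1$ satisfy $mp>d(p-1)$. Choose $\nu\ge20$ so large that
$$4\cdot20^p\,(100\nu^d)^{p-1}\le\nu^{mp}.\tag{5}$$
Let $g$ be given by (3). The *cost* of a chain $x^0,\dots,x^N$ in $[0,1]^d$ is
$$\sum_{l<N}\Big(\|x^{l+1}-x^l\|_\infty^p+\|g(x^{l+1})-g(x^l)\|_\infty\Big).$$

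**Lemma 4.** *Every chain costs at least $\kappa\|x^N-x^0\|_\infty^p$, where $\kappa=(400\nu^d)^{-p}$.*

*Proof.* We induct on $N$. Suppose that $t=\|x^N-x^0\|_\infty\in(0,1]$ is attained in coordinate $j$. Take the least $n\ge0$ with $[n]=j$ and $X:=\nu^nt\ge100$. Then $X<100\nu^d$.

If some step changes coordinate $j$ by more than $\nu^{-n}/4=t/(4X)$, that step alone costs at least $\kappa t^p$. This covers $N=1$.

Otherwise the phase $\nu^nx_j$ crosses an interval of length $X$ in steps of at most $1/4$. For each multiple of $\pi$ in that interval, mark the first index at which the phase reaches or passes it. Consecutive marks delimit at least $X/\pi-2\ge X/4$ subchains. These have disjoint sets of steps, and each is shorter than the original chain. The endpoints $y,z$ of each subchain satisfy
$$|\cos(\nu^ny_j)-\cos(\nu^nz_j)|\ge2\cos(1/4)>1.9.$$

We claim that each subchain costs at least $\kappa(\nu^{m-n}/20)^p$. Write $n=km+i$ with $0\le i<m$.

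If $|g_i(y)-g_i(z)|\ge10^{-k}/2$, the subchain costs at least $10^{-k}/2$. This is enough, because $\kappa(\nu^{m-n}/20)^p\le\nu^{-n}/8000$ and $n\ge k$.

Suppose instead that $|g_i(y)-g_i(z)|<10^{-k}/2$. Term $k$ of $g_i$ changes by more than $1.9\cdot10^{-k}$. All later terms together change by at most $(2/9)10^{-k}$. Hence the earlier terms change by more than $10^{-k}$, and
$$10^{-k}<\sum_{l=1}^k10^{l-k}\nu^{n-lm}\|y-z\|_\infty\le20\cdot10^{-k}\nu^{n-m}\|y-z\|_\infty.$$
Thus $\|y-z\|_\infty\ge\nu^{m-n}/20$, and the induction hypothesis gives the claim.

By (5), the total cost is at least
$$\frac X4\,\kappa\Big(\frac{\nu^m}{20}\Big)^p\nu^{-np}\ge\kappa X^p\nu^{-np}=\kappa t^p.\qquad\square$$

## B Construction of the potentials

We use two classical results.

**Whitney extension** (Whitney, 1934; Stein, 1970, Chapter VI). Let $E\subset\mathbb R^N$ be compact and $0<\alpha\le1$. Suppose that $u:E\to\mathbb R$ and $w:E\to\mathbb R^N$ are bounded by $M$ and satisfy
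$$|w(z')-w(z)|\le M|z'-z|^\alpha,\qquad|u(z')-u(z)-w(z)\cdot(z'-z)|\le M|z'-z|^{1+\alpha}.$$
Then some $\Phi\in C^1(\mathbb R^N)$ has $\Phi=u$ and $\nabla\Phi=w$ on $E$, and $\nabla\Phi$ is $\alpha$-Hölder with constant at most $C(N,\alpha)M$. If $w$ is only continuous and the remainder is uniformly $o(|z'-z|)$, a $C^1$ extension exists.

**Assouad embedding** (Assouad, 1983). For $p>1$, there are $N'$ and $A:\mathbb R^m\to\mathbb R^{N'}$ such that $|A(h)-A(h')|$ is comparable to $\|h-h'\|_\infty^{1/p}$.

### B.1 A primitive along the level sets

Keep the notation of Appendix A and assume $p\ne2$. Put $r_n=2^{-n}$ and
$$\varrho(x,y)=\|x-y\|_\infty+\|g(x)-g(y)\|_\infty^{1/p}.$$
Extend any field on $\mathcal D$ to $\mathbb R^d$ by nearest-point projection. This preserves its supremum and its Lipschitz constant.

**Lemma 5.** *For each Lipschitz field $a$ and each $N\ge0$, there is a function $u_N$ on $[0,1]^d$ with $|u_N|\le Cr_N\|a\|_\infty$ such that, whenever $t=\varrho(x,y)\le r_N$,*
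$$|u_N(y)-u_N(x)-a(x)\cdot(y-x)|\le C\|a\|_\infty r_N^{1-p}t^p+C\operatorname{Lip}(a)\begin{cases}r_N^{2-p}t^p,&p<2,\\ t^2,&p>2.\end{cases}\tag{6}$$

*Proof.* Let $\Delta(x,y)$ be the infimal cost of a chain from $x$ to $y$. It is symmetric and obeys the triangle inequality. Lemma 4 and the one-step chain give
$$\kappa\|x-y\|_\infty^p\le\Delta(x,y)\le\varrho(x,y)^p.$$
Define the rounding $Q_nx$ coordinatewise by
$$(Q_nx)_i=\inf_{z\in[0,1]^d}\{z_i+r_n^{1-p}\Delta(x,z)\}.$$
Taking $z=x$ bounds this above by $x_i$. Since $-v+\kappa r_n^{1-p}v^p\ge-Cr_n$ for $v\ge0$, it is at least $x_i-Cr_n$. Together with the triangle inequality for $\Delta$, this gives
$$|Q_nx-x|\le Cr_n,\qquad|Q_nx-Q_ny|\le Cr_n^{1-p}\varrho(x,y)^p.\tag{7}$$

Using line integrals over oriented segments, set
$$u_N(x)=\sum_{n\ge N}\int_{[Q_nx,\,Q_{n+1}x]}a.$$
The bound on $|u_N|$ follows from (7). Let $\Gamma_n$ be the circulation of $a$ around the quadrilateral $Q_nx,\ Q_ny,\ Q_{n+1}y,\ Q_{n+1}x$. Telescoping gives
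$$u_N(y)-u_N(x)-\int_{[x,y]}a=\sum_{n\ge N}\Gamma_n-\int_{[Q_Nx,\,Q_Ny]}a.$$
By (7), the last integral is bounded by the first term of (6).

Two opposite sides of the $n$th quadrilateral have length at most $Cr_n$. The other two have length at most $Cr_n^{1-p}t^p$, and at most $Ct$ when $r_n<t$. Split the quadrilateral into two triangles and apply Stokes' theorem. This yields
$$\sum_{n\ge N}|\Gamma_n|\le C\operatorname{Lip}(a)\Big(\sum_{t\le r_n\le r_N}r_n^{2-p}t^p+\sum_{r_n<t}r_nt\Big).$$
Finally, $\int_{[x,y]}a$ differs from $a(x)\cdot(y-x)$ by at most $C\operatorname{Lip}(a)t^2$. Summing the geometric series proves (6). $\square$

### B.2 Exact representation

Let $E=\{(x,A(g(x))):x\in[0,1]^d\}$. This set is compact, and its Euclidean distance is comparable to $\varrho$.

Let $a$ be normalized, and put $1+\alpha=\min\{p,2\}$. On $E$, prescribe the value $u_0(x)$ and the gradient $(a(x),0)$. Whitney's conditions hold with a uniform $M$: use (6) when $\varrho\le1$ and boundedness otherwise. If $\Phi$ is the extension, then
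$$\phi(s,h)=\Phi(s,A(h))\tag{8}$$
satisfies $\nabla_s\phi(s,h)|_{h=g(s)}=a(s)$. Its $s$-gradient is $\alpha$-Hölder in $s$, uniformly in $h$.

*Theorem 3(1), upper bound.* Take $p=1+\alpha$. The condition $mp>d(p-1)$ is exactly $m>\alpha d/(1+\alpha)$.

*Theorem 1(1).* If $2m>d$, the same condition holds for some $p>2$. Then $\nabla_s\phi$ is $\Lambda_0$-Lipschitz in $s$ for a uniform $\Lambda_0$. Adding $\Lambda_0|s|^2/2$ makes $\phi$ convex in $s$, and $L=-\Lambda_0I$ cancels the added gradient. For $m>d$, pad the context with zeros.

*Theorem 3(2).* Take $m=1$ and $1<p<d/(d-1)$. For a nonzero Lipschitz field $a$, choose $N$ with $r_N\operatorname{Lip}(a)\le\|a\|_\infty$. The remainder in (6) is then uniformly $o(t)$. It is also at most $C\|a\|_\infty t$ for every $t$: use (6) when $t\le r_N$, and the bound on $|u_N|$ otherwise.

Write a continuous field as $\sum_ka_k$, with each $a_k$ Lipschitz and $\sum_k\|a_k\|_\infty<\infty$. Sum the corresponding primitives. By dominated convergence, the remainder of the sum is uniformly $o(t)$. Whitney's $C^1$ theorem and (8) complete the proof.

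### B.3 Approximation

*Theorem 2, upper bound.* Fix $\alpha<m/(d-m)$ and mollify (8) in $s$ at scale $\delta$. The gradient changes by at most $C\delta^\alpha$, and the Hessian is at most $C\delta^{\alpha-1}$. Choose $\delta$ so that the latter bound equals $\Lambda$, and convexify as above. The error is at most $C\Lambda^{-\alpha/(1-\alpha)}$. This exponent tends to $-m/(d-2m)$ as $\alpha\uparrow m/(d-m)$.

*Finite contexts.* Let $2m>d$. Keeping $N$ terms of each series in (3) changes $g$ by at most $2\cdot10^{-N}$. Since $\nabla\Phi$ is Lipschitz, the readout changes by at most $C10^{-N/p}$. Mollifying in $(s,h)$ then makes the potential smooth at an arbitrarily small further error. It preserves convexity and the curvature bound.

## C Reduction to prescribed fields

The first lemma removes the head-dependent matrices from (1).

**Lemma 6.** *Let $F$ be a finite set of smooth fields compactly supported in the open unit ball. There are $R_0,C>0$ and a finite family $\mathcal A$ of smooth fields with $\|a\|_{\rm Lip}\le1/2$ that has the following property.*

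*Assign to each $a\in\mathcal A$ an arbitrary matrix $M_a$ and a matrix $S_a$ with singular values in $[1,\chi]$. Then there is a ball $B=B(x_0,R_0)\subset\mathcal D$ on which every $f\in F$ can be written as*
$$f\Big(\frac{x-x_0}{R_0}\Big)=\sum_{a\in\mathcal A}\lambda_a\big(S_aa(x)-M_ax\big),\qquad\sum_a|\lambda_a|\le C.\tag{9}$$

*Proof.* Choose $d^2+1$ groups of $J$ ordered balls in $\mathcal D$, all disjoint and of a common radius $R_0$. For a function $\psi$ on the unit ball, let $\psi_B$ denote its rescaled copy in $B$. For every scalar component $\psi$ of a field in $F$, and all balls $B_1<\dots<B_d$ in one group, include the field
$$a=\gamma\sum_{l=1}^d\psi_{B_l}e_l$$
in $\mathcal A$. Take $\gamma>0$ small enough for the required normalization.

On $B_l$ we have $S_aa=\gamma\psi_{B_l}S_ae_l$. Let $W(B,\psi)$ be the set of vectors $S_ae_l$ that arise in this way on $B$. Call $B$ *bad for $\psi$* if some unit vector $n_B$ satisfies $|n_B\cdot w|\le1/(4\sqrt d)$ for all $w\in W(B,\psi)$.

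Suppose that $d$ bad balls in one group have their vectors $n_B$ within $1/(4\chi\sqrt d)$ of one unit vector $n$. The field supported on these balls then satisfies $|n\cdot S_ae_l|\le1/(2\sqrt d)$ for every $l$. Hence $|S_a^\top n|\le1/2$, which is impossible. Covering the sphere by small caps therefore bounds the number of bad balls per group and per $\psi$ in terms of $d$ and $\chi$. For large $J$, each group $k$ contains a ball $B^k$ that is bad for no $\psi$.

The convex hull of $\pm W(B^k,\psi)$ contains the ball of radius $1/(4\sqrt d)$, as its support function shows. So for each $f\in F$ there is a combination $\sum\lambda_aS_aa$ of fields from group $k$, with bounded coefficients, that equals $f_{B^k}$ on $B^k$. It vanishes on the balls of the other groups. Let $M_{k,f}=\sum\lambda_aM_a$ for this combination.

Among the matrices $M_{k,f}$, choose a basis of their span with maximal volume. By Cramer's rule, each $M_{k,f}$ is a combination of this basis with coefficients of modulus at most one. The basis has at most $d^2$ elements, so some group $k$ contributes none of them. From the combination for $(k,f)$, subtract the corresponding multiples of the combinations for the basis elements. The linear terms cancel, and the sum $\sum\lambda_aS_aa$ is unchanged on $B^k$. $\square$

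**Lemma 7.** *For every tolerance, there is one generic key bank whose normalized heads approximate all fields in $\mathcal A$ within that tolerance in $C^1(\mathcal D)$.*

*Proof.* Take the keys $k\in\{0,1/N,\dots,1\}^d$ with biases $\sum_i\log\binom N{Nk_i}$. The attention weights form a product of binomial laws with mean $s$. The values $a(k)$ therefore produce the tensor Bernstein polynomial of $a$, which converges to $a$ in $C^1$.

Fix a large $N$. By the implicit function theorem, the heads depend continuously on the keys in $C^1(\mathcal D)$. A small perturbation makes the keys generic. The margin $\|a\|_{\rm Lip}\le1/2$ keeps the heads normalized. $\square$

## D Proof of the lower bounds

Put $\ell=d-1$ and $\mathbb T=\mathbb R^\ell/\mathbb Z^\ell$.

### D.1 A waist inequality

**Lemma 8.** *Let $m<\ell$ and $0<r\le1$. Let $G:\mathbb T\to\mathbb R^m$ be continuous, and let $\rho:\mathbb T\to\mathbb T$ be continuous and homotopic to the identity. If every set $\rho(G^{-1}(h))$ is covered by $N$ open balls of radius $r$, then $N\ge c\,r^{m-\ell}$, where $c>0$ depends only on $\ell$.*

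*Proof.* By compactness, the balls for $h$ also cover $\rho(G^{-1}(U))$ for some neighborhood $U$ of $h$. Take a standard grid triangulation of $\mathbb R^m$ so fine that, for each closed simplex $\sigma$ meeting $G(\mathbb T)$, the set $\rho(G^{-1}(\sigma))$ is covered by $N$ such balls. There are finitely many such simplices. Each shares a vertex with a number of others that is bounded in terms of $m$.

Assign independent uniform points of $[0,1]^\ell$ to the vertices, and extend affinely to a map $P$. Call $\sigma$ *bad* if $P(\sigma)$, taken modulo $\mathbb Z^\ell$, meets one of its $N$ balls.

There is a fixed set of at most $Cr^{-m}$ points in $\sigma$ whose images are $r$-dense in $P(\sigma)$ for every outcome. Each of these images lies in $[0,1]^\ell$ and has density at most $(m+1)^\ell$, because one barycentric coordinate is at least $1/(m+1)$. Thus
$$\Pr(\sigma\text{ is bad})\le CNr^{\ell-m}.$$

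The local lemma (Erdős & Lovász, 1975) states that finitely many events can all be avoided if each has probability at most $1/(4k)$ and is mutually independent of all but at most $k$ others, where $k\ge1$. So if $Nr^{\ell-m}$ is small enough, some outcome has no bad simplex.

For that outcome, the map $\rho-P\circ G:\mathbb T\to\mathbb T$ omits $0$. But $P\circ G$ lifts to $\mathbb R^\ell$, so this map is homotopic to the identity and must be surjective. This is a contradiction. $\square$

### D.2 Potentials give a contracting map

Fix a smooth embedding $\iota$ of $\mathbb T$ in the open unit ball of $\mathbb R^d$. One is obtained by repeatedly forming hypersurfaces of revolution. Identifying fields with one-forms, choose compactly supported fields $f_0,\dots,f_\ell$ with
$$\iota^*f_i=d\theta_i\quad(1\le i\le\ell),\qquad\iota^*f_0=\cos(2\pi\theta_1)\,d\theta_2.$$
Let $\mathcal A$ be the family that Lemma 6 provides for these fields.

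We may assume $\Lambda\ge1$, since the errors decrease with $\Lambda$. Suppose that for one context $g$, every $a\in\mathcal A$ has a readout with budget $\Lambda$ and uniform error at most $\varepsilon$. We treat both classes together, taking $\alpha=1$ for the convex class. Set
$$S_a=T_a^{-1},\qquad M_a=S_aL_a,\qquad u_a(x)=\phi_a(x,g(x))+(S_ab_a)\cdot x.$$
Each $u_a$ is continuous. If $g(x)=g(y)$ and $t=|x-y|$, then
$$\big|u_a(y)-u_a(x)-(S_aa(x)-M_ax)\cdot(y-x)\big|\le C(\Lambda t^{1+\alpha}+\varepsilon t).\tag{10}$$
For the Hölder class this is Taylor's estimate. For the convex class, $u_a(y)-u_a(x)$ lies between
$$(S_a\widehat a(x)-M_ax)\cdot(y-x)\quad\text{and}\quad(S_a\widehat a(y)-M_ay)\cdot(y-x).$$
Then (10) follows from $\operatorname{Lip}(a)\le1$ and $\|M_a\|\le\chi\Lambda$.

Combine the inequalities (10) with the coefficients in (9), divide by $R_0$, and pull back by $\theta\mapsto x_0+R_0\iota(\theta)$. Let $G$ be the pulled-back context. We obtain continuous periodic functions $v_0,\dots,v_\ell$ such that
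$$\big|v_i(\theta')-v_i(\theta)-(\iota^*f_i)_\theta(\theta'-\theta)\big|\le C(\Lambda t^{1+\alpha}+\varepsilon t)\tag{11}$$
whenever $G(\theta)=G(\theta')$ and $t=|\theta'-\theta|\le\sqrt\ell$. The curvature of $\iota$ contributes $O(t^2)$, which is absorbed in the first term.

Define $\rho(\theta)=\theta-(v_1,\dots,v_\ell)(\theta)$. This map of $\mathbb T$ is homotopic to the identity. For $0<\delta\le1$, divide $\mathbb T$ into $\lceil1/\delta\rceil^\ell$ equal cubes. By (11), the part of a level set of $G$ in one cube is mapped by $\rho$ into a ball of radius
$$r=C(\Lambda\delta^{1+\alpha}+\varepsilon\delta).$$
If $r\le1$, Lemma 8 shows that
$$\text{some level set of }G\text{ meets at least }c\,r^{m-\ell}\text{ cubes.}\tag{12}$$
There are at most $(2/\delta)^\ell$ cubes. Hence, for some $c_1\in(0,1]$ and every $\delta\in(0,1]$,
$$\varepsilon+\Lambda\delta^\alpha\ge c_1\delta^{\zeta},\qquad\zeta=\frac m{\ell-m}.$$
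This inequality also holds, trivially, when $r>1$.

If $\zeta<\alpha$, choose $\delta=(c_1/2\Lambda)^{1/(\alpha-\zeta)}$. Then
$$\varepsilon\ge c\,\Lambda^{-\zeta/(\alpha-\zeta)}.\tag{13}$$
The condition $\zeta<\alpha$ is equivalent to $m<\alpha(d-1)/(1+\alpha)$. For $\alpha=1$, the exponent in (13) is $-m/(d-1-2m)$.

### D.3 The boundary case $2m=d-1$

Let $\alpha=1$ and $\ell=2m$, and fix $\Lambda$. Suppose that $\varepsilon$ can tend to zero, possibly with different contexts.

Take $\delta=\varepsilon$, so that $r\le C\Lambda\varepsilon^2$. By (12), some level set $Z_\varepsilon$ meets at least $c(\Lambda)\varepsilon^{-\ell}$ cubes. Their total volume is bounded below independently of $\varepsilon$. Pass to a subsequence along which $Z_\varepsilon$ converges in Hausdorff distance to a closed set $Z$. Every neighborhood of $Z$ eventually contains those cubes, so $Z$ has positive measure.

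By (11), the functions $v_0$ are uniformly Lipschitz on $Z_\varepsilon$. Extend them from $Z_\varepsilon$ to $\mathbb T$ with the same Lipschitz bound, subtract constants, and take a uniformly convergent subsequence. The limit satisfies (11) on $Z$ with $i=0$ and $\varepsilon=0$.

Whitney's theorem on $Z\cap[0,1]^\ell$ now gives a function $v$ with Lipschitz gradient such that
$$\nabla v=\cos(2\pi\theta_1)\,e_2\quad\text{on }Z\cap[0,1]^\ell.$$
Two Lipschitz maps that agree on a set have equal derivatives almost everywhere on it. The derivative of the left side is symmetric almost everywhere. The derivative of the right side is nonsymmetric almost everywhere. This contradiction shows that $\varepsilon$ has a positive lower bound depending on $\Lambda$.

### D.4 Passage to attention heads

In each case we have found $\varepsilon_0>0$, independent of the context, such that the fields in $\mathcal A$ cannot all be approximated with error below $\varepsilon_0$. Apply Lemma 7 with tolerance $\varepsilon_0/2$. For the resulting generic key bank and any context, some normalized head has error at least $\varepsilon_0/2$.

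This proves Theorem 1(2) and the lower bounds in Theorems 2 and 3(1). The number of heads used is independent of $\Lambda$. $\square$

## E Twice differentiable potentials

We prove Theorem 3(3), numbering coordinates $1,\dots,d$.

*Sufficiency.* Extend the head smoothly from $\mathcal D$ to $\mathbb R^d$. Take $g(s)=(s_2,\dots,s_d)$, index $h$ accordingly, and set
$$\phi(s,h)=\int_0^{s_1}a_1(t,h)\,dt+\sum_{j=2}^da_j(s_1,h)(s_j-h_j).$$
At $h=g(s)$, the $s$-gradient is $a(s)$.

*Necessity.* Apply Lemma 6 to compactly supported fields that equal $x_ie_j$, for $i<j$, on the ball of radius $1/2$. Use Lemma 7 to choose heads that are close to $\mathcal A$ in $C^1$. Suppose that all these heads are represented exactly with one context $g$.

Define $S_a$ and $M_a$ as in Appendix D. Form the combinations (9), with the heads in place of the fields of $\mathcal A$. The coefficients are uniformly bounded. So if the tolerance was small enough, we obtain smooth fields $f'$ whose skew Jacobians span all skew matrices at every point of the closed half-radius ball $B'\subset B$.

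Fix $h$. The same combinations of the functions $\phi_a(x,h)+(S_ab_a)\cdot x$ give $C^2$ functions $\psi_f$ with
$$\nabla\psi_f-f'=0\quad\text{on }g^{-1}(h)\cap B'.$$
At a point of this level set, suppose that $v$ and $w$ lie in the kernels of all the matrices $D^2\psi_f-Df'$. Symmetry of the Hessians gives $w^\top Df'\,v=v^\top Df'\,w$ for every $f$. Since the skew Jacobians span, $v$ and $w$ are parallel.

The common kernel thus has dimension at most one, so $d-1$ of the scalar equations have independent differentials. By the implicit function theorem, the level set lies locally in a $C^1$ curve. Every fiber of $g|_{B'}$ therefore has covering dimension at most one.

For a continuous map from a compact metric space to $\mathbb R^m$, the dimension of the domain is at most $m$ plus the largest dimension of a fiber (Hurewicz & Wallman, 1941, Chapter VI). Hence $d\le m+1$. $\square$
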